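# A SHORT PROOF OF THE ERROR BOUND FOR IMPORTANCE SAMPLING UNDER PARTIAL INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lam (2012) estimates the tail probability of a black-box increasing function of a sum of $n$ light-tailed i.i.d. variables by $t$ Robbins-Monro steps followed by $m$ exponentially tilted samples. His main theorem bounds the worst-case relative mean square error by $O(\sqrt n/m+n/t)$ for superlinear, subexponential $t$. We give a short, self-contained proof that needs no Edgeworth expansion, no limit theorem and no large deviations theorem for stochastic approximation. We work under the original assumptions, including two that the original uses tacitly: the noise is centered, and the unknown root lies in the truncation interval. The argument gives the sharper bound $O(\sqrt n/m+1/t+n^2/t^2)$ whenever $t$ exceeds a constant multiple of $n$.

## 1 INTRODUCTION

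Exponential tilting estimates a large deviations probability efficiently when it is aimed at the correct level. Lam (2012) asked how much effort must go into learning that level when it is unknown. His model problem is

$$P(\mu(S_n)>y_n),\qquad S_n=U_1+\dots+U_n,\qquad y_n=cn,\quad c>0.$$

The $U_i$ are i.i.d. with mean zero and a known law. The function $\mu$ is seen only through noisy evaluations: the $k$-th query, made at a point $x$, returns $\mu(x)+\varepsilon_k(x)$.

**Assumption 1** The function $\mu$ is differentiable, and $0<\gamma_1\le\mu'\le\gamma_2$ for known constants $\gamma_1,\gamma_2$.

Write $p(x)=P(S_n>x)$ and let $\xi_n$ solve $\mu(\xi_n)=y_n$. The target probability is then $p(\xi_n)$. Lam's procedure estimates $\xi_n$ and runs importance sampling at the estimated level.

The original analysis, which is the only one we know of, has three ingredients. The first is a tail bound for the Robbins-Monro iterates, adapted from Woodroofe (1972). The second compares $p$ at nearby levels, using Edgeworth expansions of the density and the distribution function of the tilted sum. The third is a second moment estimate, whose proof is omitted there as similar. They are combined by splitting according to the error in the root and optimizing the cutoff.

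Our main simplification is to prove directly that $\log p$ is Lipschitz on the relevant range, with a constant independent of $n$. This takes a few lines of counting under the original measure, and it compares any two levels at once. All that is then needed from the Robbins-Monro stage is one exponential moment, which a one-step inequality provides. No cutoff is required.

Several of our tools are borrowed. The procedure and the error decomposition (2) are Lam's. Exponential moment arguments for stochastic approximation appear in Woodroofe (1972) and, under other noise conditions, in Frikha and Menozzi (2012) and Chen, Maguluri, and Zubeldia (2023). The use of $\cosh$ to control both tails is familiar from Pinelis (1994). The factor $\sqrt n$ in the variance of the tilted estimator is classical (Bahadur and Rao 1960; Bucklew 2004). We obtain it from the leave-one-out identity that Stein used to bound interval probabilities from above (see Ho and Chen 1978, and Section 6 of Barbour and Chen 2014), applied here to get a lower bound. We know of no earlier source for the counting argument in Section 5.3.

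The conditions on the summands and the noise are as follows.

**Assumption 2 (Light Tail)** The function $\psi(\theta)=\log Ee^{\theta U_1}$ is finite near $0$ and twice continuously differentiable inside its domain. Moreover, $\psi'(\theta)\to\infty$ as $\theta$ increases to the right end of the domain.

**Assumption 3 (Smoothness)** The characteristic function of $U_1$ is integrable.

**Assumption 4** The $\varepsilon_k(\cdot)$ are i.i.d. random functions. There are $c_1,h_1>0$ such that $E\varepsilon_k(x)=0$ and $Ee^{\theta\varepsilon_k(x)}\le c_1$ for all $x\in\mathbb R$ and $|\theta|\le2h_1$.

Section 2 specifies the procedure and Section 3 states the result. Section 4 comments on the hypotheses, and Section 5 contains the proofs.

## 2 TWO-STAGE PROCEDURE AND EFFICIENCY CRITERION

Put $m_1=c/\gamma_2$, $m_2=c/\gamma_1$ and $J_n=[m_1n,m_2n]$. Let $\Sigma_n$ be the class of functions that satisfy Assumption 1 and have $\xi_n\in J_n$. It contains every $\mu$ that satisfies Assumption 1 and has $\mu(0)=0$. This is the range of roots considered in Lam (2012); see Section 4.

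**Stage 1.** Starting from a point $X_0$ independent of the noise, compute

$$X_k=X_{k-1}-a_k\big[\mu(X_{k-1})+\varepsilon_k(X_{k-1})-y_n\big],\qquad k=1,\dots,t.$$

Let $\hat\xi_n$ be the point of $J_n$ nearest to $X_t$.

**Stage 2.** For $x\in J_n$, let $\theta$ solve $\psi'(\theta)=x/n$. Write $\tilde P,\tilde E$ for the law under which the $U_i$ are i.i.d. with distribution $e^{\theta u-\psi(\theta)}P(U_1\in du)$, and set

$$\Lambda_x=e^{-\theta S_n+n\psi(\theta)}\,1\{S_n>x\}.\tag{1}$$

Thus $\tilde E\Lambda_x=p(x)$. The estimator $Z_n$ is the average of $m$ independent copies of $\Lambda_x$, drawn under $\tilde P$ with $x=\hat\xi_n$.

Conditioning on $\hat\xi_n$ splits the mean square error into one term for each stage:

$$MSE(Z_n):=E(Z_n-p(\xi_n))^2=E\big[Var(Z_n\mid\hat\xi_n)\big]+E\big(p(\hat\xi_n)-p(\xi_n)\big)^2.\tag{2}$$

**Definition 1** (Lam 2012) A scheme is *asymptotically optimal* if, for each $\epsilon>0$, it achieves $\sup_{\mu\in\Sigma_n}MSE(Z_n)/p(\xi_n)^2<\epsilon$ at an expected cost subexponential in $n$.

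The last two assumptions concern Stage 1.

**Assumption 5** The step sizes are $a_k=a/k$, with $a\gamma_1\ge1$.

**Assumption 6** There are $c_2,h_2>0$ such that $Ee^{\theta X_0}\le e^{c_2n}$ for all $n\geq 1$ and $|\theta|\le h_2$.

## 3 MAIN RESULTS

### 3.1 Bound on Relative Mean Square Error

**Theorem 1** Under Assumptions 1–6 there is a constant $C$ such that, for all $n,m\ge1$ and $t\ge Cn$,

$$\sup_{\mu\in\Sigma_n}\frac{MSE(Z_n)}{P(\mu(S_n)>y_n)^2}\le C\left(\frac{\sqrt n}{m}+\frac1t+\frac{n^2}{t^2}\right).\tag{3}$$

In particular, if $t=\omega(n)$, the left side is $O(\sqrt n/m+n/t)$.

The last sentence is Theorem 1 of Lam (2012), without its requirement that $t$ be subexponential. It follows from (3) because $1/t$ and $n^2/t^2$ are both at most $n/t$ when $t\ge n$.

### 3.2 Allocation of Effort

By (3), a relative mean square error below $\epsilon\in(0,1)$ is attained with

$$m=O(\sqrt n/\epsilon),\qquad t=O\big(1/\epsilon+n/\sqrt\epsilon\big).$$

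The original bound calls for $t$ of order $n/\epsilon$. If each Stage 1 step and each Stage 2 sample has subexponential expected cost, the procedure is therefore asymptotically optimal. The same holds for any subexponential $m=\omega(\sqrt n)$ and $t=\omega(n)$, since (3) then tends to zero.

## 4 DISCUSSION: THE HYPOTHESES

Two conditions that we have written out are used implicitly in Lam (2012), and the theorem is false without them.

The first is $E\varepsilon_k(x)=0$, which is what makes $\mu$ the mean function of the observations. A constant nonzero noise would send Stage 1 to the wrong root.

The second is $\xi_n\in J_n$. Lam infers it from Assumption 1, which is valid when $\mu(0)=0$, and his proofs take their suprema over $\xi_n\in J_n$. If it is dropped, take $\mu(x)=\gamma_1x-b$ and let $b\to\infty$. The target tends to zero while $EZ_n\ge p(m_2n)>0$, so the worst-case relative error is infinite.

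In the other direction, Assumption 3 can be weakened. We use it only to know that $U_1$ has a bounded density, and we need no smoothness of the tilted laws.

## 5 PROOFS

Constants do not depend on $n,m,t,\mu$ or the level $x$, and $C$ may change from line to line. We use three immediate consequences of Assumptions 2 and 3.

- By the inversion formula, $U_1$ has a density bounded by some $M$.
- The variable $U_1$ is unbounded above, because $\psi'\le\operatorname{ess\,sup}U_1$ and $\psi'$ is unbounded.
- The function $\psi'$ increases continuously from $\psi'(0)=0$ to $\infty$. So for $x\in J_n$ the tilt $\theta$ exists, is positive, and lies in a fixed compact subset of the interior of the domain of $\psi$.

### 5.1 Main Proof

Let $D=|\hat\xi_n-\xi_n|$. The following three estimates are proved in Sections 5.2–5.4.

**Theorem 2** Under Assumptions 1 and 4–6 there are $\eta,C>0$ such that, for all $n,t\ge1$ and $\mu\in\Sigma_n$,

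$$Ee^{\lambda D}\le C,\qquad\text{where }\lambda=\eta\min(\sqrt t,\ t/n).$$

**Theorem 3** Under Assumptions 2 and 3 there is $K>0$ such that, for all $n\ge1$ and $x,y\le m_2n$,

$$p(y)\le e^{K|x-y|}p(x).$$

**Theorem 4** Under Assumptions 2 and 3, $\tilde E\Lambda_x^2\le C\sqrt n\,p(x)^2$ for all $n\ge1$ and $x\in J_n$.

*Proof of Theorem 1.* Take the constant in the condition $t\ge Cn$ large enough that $\lambda\ge2K$. Let $R=p(\hat\xi_n)/p(\xi_n)$. Theorem 3 gives $e^{-KD}\le R\le e^{KD}$. Hence $R^2\le e^{\lambda D}$ and, by convexity of the exponential,

$$|R-1|\le e^{KD}-1\le\frac{2K}{\lambda}\big(e^{\lambda D/2}-1\big)\le\frac{2K}{\lambda}e^{\lambda D/2}.$$

By (2) and Theorem 4,

$$\frac{MSE(Z_n)}{p(\xi_n)^2}\le\frac{C\sqrt n}{m}ER^2+E(R-1)^2\le\left(\frac{C\sqrt n}{m}+\frac{4K^2}{\lambda^2}\right)Ee^{\lambda D}.$$

Since $\lambda^{-2}=\eta^{-2}\max(1/t,\,n^2/t^2)$, Theorem 2 yields (3). □

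### 5.2 Proof of Theorem 2

Let $h=\min(2h_1,h_2)$. The noise is centered and $Ee^{h|\varepsilon_k(x)|}\le2c_1$, so the power series of the exponential gives $Ee^{u\varepsilon_k(x)}\le1+2c_1u^2/h^2$ for $|u|\le h$. Applying this to $u$ and $-u$, we get

$$E\cosh(y+u\varepsilon_k(x))\le e^{2c_1u^2/h^2}\cosh y\qquad(x,y\in\mathbb R,\ |u|\le h).\tag{4}$$

Put $W_k=X_k-\xi_n$. By the mean value theorem,

$$W_k=\Big(1-\frac{ag_k}{k}\Big)W_{k-1}-\frac ak\,\varepsilon_k(X_{k-1}),$$

where $g_k\in[\gamma_1,\gamma_2]$ is determined by $X_{k-1}$.

Multiplying $W_k$ by $k$ makes this recursion non-expanding, except in the first few steps. To cover those steps too, let $r=\lceil a\gamma_2\rceil$ and $w_k=\max(k,r^{r+1-k})$ for $k\ge0$. Then, for $k\ge1$,

$$w_k\,|1-ag_k/k|\le w_{k-1}\qquad\text{and}\qquad k\le w_k\le kw_0.\tag{5}$$

To check the first inequality, note that $1\le ag_k\le r$. For $k>r$ it reads $|k-ag_k|\le k-1$. For $k\le r$ we have $|1-ag_k/k|\le r$ and $w_{k-1}=rw_k$.

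Take $\eta=h/((1+a)w_0)$ and $s=\lambda/t$. Then $sw_0\le h/n$ and $saw_0\le h/\sqrt t$. Condition on $X_{k-1}$ and apply (4) with $u=-saw_k/k$, for which $|u|\le h/\sqrt t$. Since $\cosh y$ increases with $|y|$, (5) gives

$$E\cosh(sw_kW_k)\le e^{2c_1/t}\,E\cosh(sw_{k-1}W_{k-1}).$$

Iterating over $k\le t$ and using Jensen's inequality,

$$E\cosh(\lambda W_t)\le E\cosh(sw_tW_t)\le e^{2c_1}Ee^{h|W_0|/n}\le e^{2c_1}\big(Ee^{h|W_0|}\big)^{1/n}.$$

The right side is bounded, because Assumption 6 and $|\xi_n|\le m_2n$ give $Ee^{h|W_0|}\le2e^{(c_2+hm_2)n}$. Finally, $\xi_n\in J_n$ implies $D\le|W_t|$, so $e^{\lambda D}\le2\cosh(\lambda W_t)$. □

### 5.3 Proof of Theorem 3

Let $\rho=P(U_1>m_2)>0$. Fix $B$ so large that $q=P(U_1>B)\le\rho^2/4$. Note that $q>0$.

For $x\le m_2n$ and $\delta>0$, let $A=\{x<S_n\le x+\delta\}$. Either at least half of the summands are at most $B$, or the event $G$ that more than half of them exceed $B$ occurs. Thus

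$$1\le\frac2n\sum_{i=1}^n1\{U_i\le B\}+1_G.$$

Integrating over $A$ and using exchangeability,

$$P(A)\le2P(A,\,U_n\le B)+P(A\cap G).\tag{6}$$

Given $U_1,\dots,U_{n-1}$, the event $A$ has probability at most $M\delta$. We use this in both terms.

The first event on the right of (6) forces $S_{n-1}>x-B$. Since $p(x)\ge P(S_{n-1}>x-B)\,q$,

$$P(A,\,U_n\le B)\le M\delta\,P(S_{n-1}>x-B)\le M\delta\,p(x)/q.$$

On $G$, at least $(n-1)/2$ of $U_1,\dots,U_{n-1}$ exceed $B$. A union bound over subsets, together with $p(x)\ge P(\min_{i\le n}U_i>m_2)=\rho^n$, gives

$$P(A\cap G)\le M\delta\,2^{n-1}q^{(n-1)/2}\le M\delta\,\rho^{n-1}\le M\delta\,p(x)/\rho.$$

With $K=M(2/q+1/\rho)$, (6) therefore says that $p(x+\delta)\ge(1-K\delta)p(x)$. For $x<y\le m_2n$, apply this along $j$ equal steps from $x$ to $y$ and let $j\to\infty$. The result is $p(y)\ge e^{-K(y-x)}p(x)$. As $p$ is nonincreasing, the theorem follows. □

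### 5.4 Proof of Theorem 4

Let $\ell=e^{-\theta x+n\psi(\theta)}$. By (1), $0\le\Lambda_x\le\ell$, so $\tilde E\Lambda_x^2\le\ell\,p(x)$. It suffices to prove $\ell\le C\sqrt n\,p(x)$.

Put $V_i=U_i-x/n$ and $T_k=V_1+\dots+V_k$. We show below that, for some constant $L$,

$$\tilde P(|T_n|\le L)\ge\frac1{C\sqrt n}.\tag{7}$$

Granting this, Theorem 3 and a change of measure give

$$e^{KL}p(x)\ge p(x-L)\ge P(|T_n|\le L)=\ell\,\tilde E\big[e^{-\theta T_n};|T_n|\le L\big]\ge\frac{\ell\,e^{-\theta L}}{C\sqrt n}.$$

This is the required bound, since $\theta$ is bounded.

To prove (7), note that the $V_i$ are centered under $\tilde P$. Their moments $\sigma^2=\tilde EV_1^2$ and $\kappa=\tilde EV_1^4$ are positive and continuous in $\theta$, hence bounded away from $0$ and $\infty$. Let $N=n+1$. We have $\tilde ET_N^2=N\sigma^2$ and $\tilde ET_N^4\le3N^2\kappa$, so Hölder's inequality gives a constant $b>0$ with

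$$\tilde E[T_N;T_N>0]=\tfrac12\tilde E|T_N|\ge\frac{(\tilde ET_N^2)^{3/2}}{2(\tilde ET_N^4)^{1/2}}\ge2b\sqrt N.\tag{8}$$

Next define $\chi(v)=(v-\bar v)1\{|v|\le L\}$, where $\bar v=\tilde E[V_1\mid|V_1|\le L]$. Then $\tilde E\chi(V_1)=0$ and $|\chi|\le2L$. If $L^2\ge2\sigma^2$, then $\tilde P(|V_1|\le L)\ge1/2$ and

$$\tilde E(V_1-\chi(V_1))^2=\tilde E[V_1^2;|V_1|>L]+\frac{(\tilde E[V_1;|V_1|>L])^2}{\tilde P(|V_1|\le L)}\le3\tilde E[V_1^2;|V_1|>L]\le\frac{3\kappa}{L^2}.$$

Fix $L$ so large that this is at most $b^2$ for every admissible $\theta$. Then $T_N-\sum_{i\le N}\chi(V_i)$ has root mean square at most $b\sqrt N$. By (8) and exchangeability,

$$b\sqrt N\le\tilde E\Big[\sum_{i=1}^N\chi(V_i);\,T_N>0\Big]=N\,\tilde E\big[\chi(V_N);\,T_n+V_N>0\big]\le2LN\,\tilde P(|T_n|\le L).$$

For the last step, condition on $T_n$. If $|T_n|>L$, the indicator $1\{T_n+v>0\}$ is constant on $|v|\le L$, so the conditional expectation vanishes. Otherwise that expectation is at most $2L$. This proves (7) and the theorem. □

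**Remark 1** A reader content to quote the Berry-Esseen inequality can replace the proof of (7) by one line. That inequality bounds the uniform distance between the distribution function of $T_n/(\sigma\sqrt n)$ and the standard normal distribution function $\Phi$ by $3\tilde E|V_1|^3/(\sigma^3\sqrt n)$ (Feller 1971, Section XVI.5). Hence $\tilde P(|T_n|\le L)\ge2\Phi(L/(\sigma\sqrt n))-1-C/\sqrt n$, which gives (7) for a large fixed $L$ and all large $n$.
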